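\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\newcommand\K{\mathbf K}
\newcommand\I{\mathbf I}
\newcommand\dd{\mathbf d}
\newcommand\D{\mathbf D}
\newcommand\E{\mathbf E}
\newcommand\ch{\mathcal H}
\newcommand\N{\mathbb N}
\newcommand\IS{\{0,1\}^\infty}
\newcommand\lea{<^+}

\begin{document}
\title{\vspace*{-3pc}On the Size and Frequency of Anomalies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a sequence of distinct natural numbers have finite mutual information with the halting sequence. For any computable probability, its first $2^n$ terms contain an anomaly of score at least $n-\K(n)-\log\K(n)-O(1)$. This improves Epstein's $n-3\K(n)$ and is optimal up to an arbitrarily slowly growing computable term. We find the frequency of anomalies to the same precision. The scores also eventually dominate a Schnorr random sample from any computable distribution $\nu$ with $\sum_k\nu(k)2^k<\infty$, and this condition cannot be weakened.
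\end{abstract}

\section{Introduction}
The anomaly score of an observation $a$ under a computable probability $p$ is its randomness deficiency $\dd(a|p)$. Epstein \cite{Eps23a} considered infinite sequences of distinct natural numbers that have finite mutual information with the halting sequence. According to Levin's Independence Postulate, physical observations meet this information condition. Epstein proved that the first $2^n$ terms contain one of score at least $n-3\K(n)-c$, where $c$ is the mutual information plus logarithmic terms.

This article determines how large and how common such anomalies must be. Under the same hypotheses, and with $c$ of the same form, we prove the following.
\begin{itemize}
\item The largest of the first $2^n$ scores is at least $n-\K(n)-\log\K(n)-c$. More generally, at least $N2^{-k-\K(k)}$ of the first $N$ scores reach $k-c$, as soon as this number is at least $\K(k)$ (Theorem \ref{thr:main}).
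\item Both bounds are optimal, up to a shift of the scores by an arbitrarily slowly growing computable function (Theorem \ref{thr:sharp}).
\item The scores eventually exceed, term by term, a Schnorr random sequence of independent draws from any computable $\nu$ with $\sum_k\nu(k)2^k<\infty$ (Theorem \ref{thr:dom}). This can fail whenever the series diverges. With Martin-L\"of randomness it can fail whenever $\nu$ has infinite support (Theorem \ref{thr:nodom}).
\end{itemize}
The size and frequency bounds extend to sequences of distinct reals, with a further loss that grows more slowly than any unbounded nondecreasing computable function (Theorem \ref{thr:reals}).

\section{Related Work}
The Independence Postulate is due to Levin \cite{Lev84,Lev13}. Anomalies in the output of sampling algorithms were established in \cite{Eps21}. The difficulty of producing many incompressible strings also appears in the theory of deep $\Pi^0_1$ classes \cite{BP16}. The bound with $3\K(n)$ is in \cite{Eps22,Eps23a}. The first of these papers also counts anomalies, with a loss of $O(\log\log N)$ in the score for a sample of size $N$. The rate $2^{-k-\K(k)}$ was known as a lower bound on the \emph{measure} of the anomalies under a computable non-atomic measure \cite{Eps23c}. Here it is obtained for individual sequences, uniformly in $k$ and $N$.

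For sequences of reals, Theorem 1 of \cite{Eps23b} (version of May 2024) states the bound with $\K(n)$ in place of $3\K(n)$. That statement is incorrect. By Theorem \ref{thr:reals}(b), almost every sequence of independent uniform reals is a counterexample, and Theorem \ref{thr:sharp} refutes the analogue for natural numbers.

Several of our tools come from earlier work. Choosing a random set, and showing that a typical sample must meet it, is the method of Epstein and Levin \cite{Lev16,Eps21,Eps23a}. The link between running times and approximations to $\Omega$ is standard in algorithmic statistics \cite{VS17}, and reals are truncated at busy beaver lengths in \cite{Eps21,Eps23b}. Lemma \ref{lmm:ind}(b) is a variant of the classical lower envelope of partial maxima \cite{BN61}. The diagonalization in Theorem \ref{thr:dom} is modelled on constructions of highly compressible random sequences, such as \cite{LL99}.

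\section{Conventions}
Logarithms are binary, $\N=\{0,1,\dots\}$, and finite objects are identified with strings. We write $\K(x|y)$ for prefix complexity, $\ch$ for the halting sequence, and $\lea$ for inequality up to an additive constant. Put $\I(x:y)=\K(x)+\K(y)-\K(x,y)$ and $\I(x;\ch)=\K(x)-\K(x|\ch)$. Recall that $\K(x)\ge1$ and $\K(k,\K(k))\lea\K(k)$. A semimeasure is a nonnegative function with sum at most 1. By the \emph{coding theorem}, if a fixed algorithm lower semicomputes a semimeasure $w$ from $(y,z)$, then $\K(a|y)\lea-\log w(a)+\K(z|y)$. See \cite{Gac21} for these facts.

A computable probability $p$ over $\N$ is given by a program approximating its values. Inside $\K$, the letter $p$ stands for that program. The deficiency is $\dd(a|p)=\lfloor-\log p(a)\rfloor-\K(a|p)$, which is infinite if $p(a)=0$. It satisfies $\dd(a|p)\ge-O(1)$ and
\begin{equation}\label{eq:kraft}
\sum_{a:\,p(a)>0}p(a)2^{\dd(a|p)}\le1.
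\end{equation}
From $p$ one computes numbers $0=M_0<M_1<\cdots$ with $p([M_g,\infty))\le2^{-g}$.

An \emph{order} is a computable, nondecreasing, unbounded $f:\N\to\N$. Let $u(L)=\min_{L'\ge L}\K(L')$. Then $u=o(f)$ for every order $f$, since the least $L'$ with $f(L')>f(L)$ can be computed from $f(L)$.

\begin{dff}[Information, \cite{Lev74}]
For $\alpha,\beta\in\IS$, let
\[\I(\alpha:\beta)=\log\sum_{x,y}2^{\I(x:y)-\K(x|\alpha)-\K(y|\beta)}.\]
We abbreviate $\iota(\alpha)=\max\{2,\lceil\I(\alpha:\ch)\rceil\}$.
\end{dff}
Sequences of numbers or reals are identified with their standard binary encodings. Keeping a single term with $y=x$ gives
\begin{equation}\label{eq:info}
\I(x;\ch)\lea\iota(\alpha)+\K(x|\alpha).
\end{equation}
If $\alpha$ is drawn from a computable measure, then $\iota(\alpha)<\infty$ almost surely \cite{Lev74,Ver19}. Indeed, the coding theorem gives $\E\,2^{-\K(x|\alpha)}=O(2^{-\K(x)})$ and $\sum_x2^{-\K(x,y)}=O(2^{-\K(y)})$, so $\E\,2^{\I(\alpha:\ch)}<\infty$.

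The Independence Postulate is used only to interpret the theorems.\medskip

\noindent\textbf{IP}: \textit{If $\alpha$ has a mathematical definition of $m$ bits and $\beta$ has a physical address of $\kappa$ bits, then $\I(\alpha:\beta)\lea m+\kappa$.}

\section{Results}
Let $\K_t(x)$ be the least length of a program of at most $t$ bits that prints $x$ within $t$ steps, or $\infty$ if there is none. At most one bit is printed per step. Say that $x$ is \emph{settled} at $t$ if $\K_t(x)=\K(x)$. The first lemma finds a long sample and a time at which it is settled. The complexity of the requested length $L$ enters only through its logarithm.

\begin{lmm}\label{lmm:time}
Let $\iota=\iota(\alpha)<\infty$. Suppose that fixed algorithms with oracle $\alpha$ compute a nondecreasing $S:\N\to\N$ and, for each $R$, a string $x_R$ of more than $R$ bits. Then for every $L$ there are $R\ge S(L)$ and $t$ such that $x_R$ is settled at $t$ and
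\[\K(t,R\,|\,L)\le\iota+O(\log(\iota+\K(L))).\]
The implied constant depends only on the algorithms.
\end{lmm}
\begin{proof}
Let $\Omega=\sum_x2^{-\K(x)}$ and $\Omega_t=\sum_x2^{-\K_t(x)}$. The rationals $\Omega_t<\Omega$ are computable and increase to $\Omega$. Let $q_r$ be the largest multiple of $2^{-r}$ strictly below $\Omega$, and let $t_r$ be the least $t$ with $\Omega_t\ge q_r$. Then $0=t_0\le t_1\le\cdots$ is unbounded and $\Omega-\Omega_{t_r}\le2^{-r}$.

If $T\ge t_v$ and $r\ge v$, then $\Omega_T-2^{-r}\le q_r\le\Omega_T+2^{-v}$, which leaves at most $2^{r-v}+2$ candidates for $q_r$. The pair $(q_r,r)$ determines $q_0,\dots,q_r$. Hence
\begin{equation}\label{eq:extend}
\K(t_0,\dots,t_r\,|\,T)\le r-v+O(\log(r+2))\qquad(T\ge t_v,\ r\ge v).
\end{equation}
A string $x$ unsettled at $t_r$ contributes at least $2^{-\K(x)-1}$ to $\Omega-\Omega_{t_r}$. So $2^{r-1-\K(x)}$ is a semimeasure on these strings, and it is computable from $r$ and $\ch$. By the coding theorem,
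\begin{equation}\label{eq:late}
\I(x;\ch)\ge r-O(\log(r+2))\qquad(x\text{ unsettled at }t_r).
\end{equation}

Let $u=u(L)\le\K(L)$ and take $L'\ge L$ with $\K(L')=u$. Let $\rho\ge1$ be least with $t_\rho>S(L')$, and put $R=t_\rho$. Apply (\ref{eq:extend}) with $T=S(L')$, $v=\rho-1$ and $r=\rho$. This gives $\K(x_R|\alpha)\le u+O(\log(\rho+2))$, so by (\ref{eq:info}),
\[\I(x_R;\ch)\le\iota+u+O(\log(\rho+2)).\]
The string $x_R$ is too long to be settled at $t_\rho$, so (\ref{eq:late}) gives $\rho=O(\iota+u)$. By (\ref{eq:late}) again, $x_R$ is settled at $t=t_r$ for some $r$ with
\[u\le r\le\iota+u+O(\log(\iota+u)).\]
Necessarily $r>\rho$.

It remains to see that $L$ supplies about $u$ of these $r$ bits. By (\ref{eq:extend}) with $T=0$, we have $\K(t_v)\le v+O(\log(v+2))$ for all $v$. So there is $v\le u$ with $u-v=O(\log(u+1))$ such that $v=0$ or $\K(t_v)<u$. In either case $t_v\le L$, by the definition of $u$. Now (\ref{eq:extend}) with $T=L$, together with a description of $\rho$, gives
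\[\K(t,R|L)\le r-v+O(\log(r+2))\le\iota+O(\log(\iota+u)).\qedhere\]
\end{proof}

The second lemma finds anomalies in a settled list. One set of anomalies serves all sample sizes $N$, so $N$ never has to be described.

\begin{lmm}\label{lmm:mark}
Let $p$ be a computable probability over $\N$, and let $M,g\in\N$ satisfy $p([M,\infty))\le2^{-g}$. Let $x$ be a list of distinct numbers that is settled at $t$, and put $z=(p,M,g,t)$. Suppose that $x$ has at least $N$ entries, where $N\ge\max\{2M,\K(k)2^{k+\K(k)}\}$. Then at least $N2^{-k-\K(k)}$ of its first $N$ entries $a$ satisfy
\[-\log p(a)-\K(a|z)\ge k+g-3\log\K(z)-O(1).\]
\end{lmm}
\begin{proof}
Put $j=\K(k)$, $s=k+j$ and $N_0=\max\{2M,j2^s\}$. Let $h=2\K(z)+b$, for an absolute constant $b\in\N$ fixed below, and let $\theta=16h2^{-s}$. Let $\mathcal Y$ be the finite set of lists $y$ of distinct numbers with $\K_t(y)<\infty$. Let $Y$ be the set of numbers $a\ge M$ that occur in these lists.

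Given $W\subseteq Y$, call $y\in\mathcal Y$ \emph{poor} if it has an initial segment of some length $n\ge N_0$ with fewer than $2^{-s}n$ entries in $W$. We claim that some $W$ satisfies
\begin{equation}\label{eq:W}
p(W)<3\theta2^{-g},\qquad\sum_{y\text{ poor}}2^{-\K_t(y)}<6\cdot2^{-hj}.
\end{equation}
In an initial segment of length at least $2M$, at least half of the entries lie in $Y$. Since $s\ge1$, the set $W=Y$ works if $\theta\ge1$.

If $\theta<1$, put each element of $Y$ into $W$ independently with probability $\theta$. Suppose that $y$ is poor at length $n$, and take $r\ge0$ with $n'=2^rN_0\le n<2n'$. Then fewer than $2^{1-s}n'$ of the first $n'$ entries lie in $W$. For fixed $y$ and $r$, this count is binomial with mean
\[\mu\ge\theta n'/2=8h2^{-s}n'\ge8hj2^r.\]
As $2^{1-s}n'\le\mu/2$, Chernoff's inequality bounds the probability of so small a count by $e^{-\mu/8}$. Thus $y$ is poor with probability at most $\sum_{r\ge0}e^{-hj2^r}\le2\cdot2^{-hj}$. Also $\E\,p(W)\le\theta2^{-g}$. By Markov's inequality, each condition in (\ref{eq:W}) fails with probability at most $1/3$. This proves the claim.

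Both conditions are semidecidable, so such a $W$ can be computed from $(z,k,j,h)$. The function $2^{hj-\K_t(y)}/6$ is a semimeasure on the poor lists. If $x$ were poor, the coding theorem and $\K(k,j)\lea j$ would give
\[\K(x)\lea\K_t(x)-hj+\K(z)+j+2\log h.\]
Since $x$ is settled, this implies $h-1\le(h-1)j\lea\K(z)+2\log h$, which is false once $b$ is a large enough constant. So at least $2^{-s}N$ of the first $N$ entries of $x$ lie in $W$.

Finally, $p(a)2^g/(3\theta)$ is a semimeasure on $W$. So each $a\in W$ has
\[\K(a|z)\lea-\log p(a)-g-s+\log h+\K(k,j,h)\lea-\log p(a)-g-k+3\log h.\qedhere\]
\end{proof}

Observations are modelled by $\tau\in\N^\N$, always assumed to take infinitely many values. We write $\tau_1,\tau_2,\dots$ for its \emph{distinct} values in order of first appearance, and $\tau(n)=\{\tau_1,\dots,\tau_{2^n}\}$.

\begin{thr}\label{thr:main}
Let $p$ be a computable probability over $\N$ and let $\iota=\iota(\tau)<\infty$. The following hold for some $c=\iota+O(\log(\iota+\K(p)))$, where the implied constant is absolute.
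\begin{enumerate}
\item[(a)] Whenever $N2^{-k-\K(k)}\ge\K(k)$,
\[\#\{i\le N:\dd(\tau_i|p)\ge k-c\}\ge N2^{-k-\K(k)}.\]
\item[(b)] $\displaystyle\sup_n\Big(n-\K(n)-\log\K(n)-\max_{a\in\tau(n)}\dd(a|p)\Big)\le c$.
\end{enumerate}
\end{thr}
\begin{proof}
(a) Choose $g$ with $2M_g\le N<2M_{g+1}$. Put $L=2M_{g+1}$ and $B=\iota+\K(p)+g$. The number $L$ is computable from $p$ and $g$, so $\K(L)=O(B)$. Apply Lemma \ref{lmm:time} with $S$ the identity and $x_R=(\tau_1,\dots,\tau_R)$. It gives $R\ge L$ and a time $t$ at which $x_R$ is settled. For $z=(p,M_g,g,t)$ we have
\[\K(z|p)\lea\K(g)+\K(t|L)\le\iota+O(\log B),\qquad\K(z)=O(B).\]
Now use Lemma \ref{lmm:mark} and $\K(a|p)\lea\K(a|z)+\K(z|p)$. At least $N2^{-k-\K(k)}$ indices $i\le N$ satisfy
\begin{equation}\label{eq:gain}
\dd(\tau_i|p)\ge k+g-\iota-O(\log B)\ge k+g/2-\iota-O(\log(\iota+\K(p))).
\end{equation}
The last step uses $\log B\le\log(\iota+\K(p))+\log(g+1)$.

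(b) Let $k=n-\K(n)-\lceil\log\K(n)\rceil-b$, for a large absolute constant $b\in\N$. If $k<0$, the bound follows from $\dd\ge-O(1)$. Otherwise $k$ is computable from $b$ and a shortest program for $n$. So $\K(k)\le\K(n)+\beta$ with $0\le\beta=O(\log b)$, and for $b$ large enough,
\[\K(k)2^{k+\K(k)}\le(1+\beta)2^{\beta-b}2^n\le2^n.\]
Apply (a) with $N=2^n$, and increase $c$ by a constant.
\end{proof}

If $\tau$ has a physical address of $\kappa$ bits, then \textbf{IP} gives $\iota(\tau)\lea\kappa$, because $\ch$ has a short definition. Theorem \ref{thr:main} then holds with $c=\kappa+O(\log(\kappa+\K(p)))$.

Independent sampling shows that these bounds are essentially the best possible. In the rest of this section, up to Theorem \ref{thr:reals}, implied constants may depend on the objects fixed in each statement.

\begin{lmm}\label{lmm:ind}
Let $X_1,X_2,\dots$ be independent random variables with $\Pr[X_i\ge k]\le C2^{-k-\K(k)}$ for all $i$ and all $k\in\N$. Almost surely there is $C'$ such that
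\begin{enumerate}
\item[(a)] $\#\{i\le N:X_i\ge k\}\le C'(N2^{-k-\K(k)}+\K(k))$ for all $N$ and $k$;
\item[(b)] $\max_{i\le2^n}X_i\le n-\K(n)-\log\log n+C'$ for infinitely many $n$.
\end{enumerate}
\end{lmm}
\begin{proof}
(a) Let $Z_{k,r}$ be the count for $N=2^{k+\K(k)+r}$, where $r\ge0$. Independence gives $\E\,2^{Z_{k,r}}\le e^{C2^r}$, so
\[\Pr[Z_{k,r}\ge(2C+1)2^r+\K(k)]\le2^{-2^r-\K(k)}.\]
This is summable over $(k,r)$. Apply the Borel--Cantelli lemma, and round an arbitrary $N$ up to the next value of this form.

(b) Let $\ell$ be large and $J=[2^\ell,2^{\ell+1})$. By the coding theorem, $\sum_{k\in J}2^{-\K(k)}=O(2^{-\K(\ell)})$. So at least half of the $k\in J$ have $\K(k)\ge\ell+\K(\ell)-O(1)$. Among them choose $k_1<\dots<k_m$ with gaps of at least $2\ell$ and with $m\ge2^\ell/(4\ell)$. Put
\[\pi_r=C2^{-k_r-\K(k_r)},\qquad n_r=k_r+\ell+\K(\ell)+\lfloor\log\ell\rfloor-b,\]
where the integer $b$, independent of $\ell$, is so large that $2^{n_r}\pi_r\le\ell/4$.

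For $2\le r\le m$, consider the event that $X_i<k_r$ for all $i\in(2^{n_{r-1}},2^{n_r}]$. These events are independent. Each has probability at least $(1-\pi_r)^{2^{n_r}}\ge2^{-\ell/2}$, since $1-\pi\ge4^{-\pi}$ on $[0,1/2]$. So the probability that none occurs is at most $\exp(-(m-1)2^{-\ell/2})$. The probability that $X_i\ge k_r$ for some $r\ge2$ and some $i\le2^{n_{r-1}}$ is at most $m2^{-2\ell}\ell/4\le\ell2^{-\ell}$.

Both bounds are summable in $\ell$. So almost surely, for every large $\ell$, some $n=n_r$ has $\max_{i\le2^n}X_i<k_r$. Since $2^\ell\le n<2^{\ell+2}$, we have $\K(n)\lea\ell+\K(\ell)$ and $\log\log n\lea\log\ell$. Hence $k_r\lea n-\K(n)-\log\log n$.
\end{proof}

Let $V_1,V_2,\dots$ be a computable partition of the positive integers into consecutive finite intervals. Its \emph{block probability} $p$ spreads mass $2^{-g}$ uniformly over $V_g$.

\begin{thr}\label{thr:sharp}
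For every order $f$ there are a computable probability $p$, a sequence $\tau$ with $\iota(\tau)<\infty$, and a constant $C$ such that
\begin{enumerate}
\item[(a)] $\#\{i\le N:\dd(\tau_i|p)\ge k+f(N)\}\le C(N2^{-k-\K(k)}+\K(k))$ for all $N$ and $k$;
\item[(b)] $\max_{a\in\tau(n)}\dd(a|p)\le n-\K(n)-\log\log n+f(2^n)+C$ for infinitely many $n$.
\end{enumerate}
\end{thr}
\begin{proof}
Compute $0=N_0<N_1<\cdots$ with $f(N_g)\ge g$. Let $p$ be the block probability with $|V_g|=2^gN_g^2$. For $N_{g-1}<i\le N_g$, draw $\tau_i$ uniformly from $V_g$, independently of all other draws. Put $X_i=\dd(\tau_i|p)-(g-1)$, so that $\dd(\tau_i|p)\le X_i+f(i)$. The numbers
\[\pi_k=\sum_{g\ge1}\frac{\#\{a\in V_g:\dd(a|p)-(g-1)\ge k\}}{|V_g|}\]
are uniformly lower semicomputable, and (\ref{eq:kraft}) gives $\sum_k2^k\pi_k\le4$. By the coding theorem, $\Pr[X_i\ge k]\le\pi_k=O(2^{-k-\K(k)})$.

Almost surely $\iota(\tau)<\infty$ and the conclusions of Lemma \ref{lmm:ind} hold. Two draws coincide with probability at most $\sum_gN_g^2/(2|V_g|)=1/2$. So some outcome has all these properties and no repeated value.
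\end{proof}

Take $f=\log^*$ and recall that $\log\K(n)\lea\log\log n$. It follows that Theorem \ref{thr:main}(b) becomes false if the coefficient of $\log\K(n)$ is lowered below 1. Some unbounded $f$ is needed in Theorem \ref{thr:sharp}, because $g$ in (\ref{eq:gain}) tends to infinity with $N$.

We next compare the whole sequence of scores with an independent sample. Let $\nu$ be a computable probability over $\N$, with product measure $\nu^\infty$. A \emph{Martin-L\"of test} is a sequence of uniformly effectively open sets $T_j\subseteq\N^\N$ with $\nu^\infty(T_j)\le2^{-j}$. It is a \emph{Schnorr test} if these measures are uniformly computable. A sequence is Martin-L\"of (Schnorr) \emph{$\nu$-random} if it lies outside $\bigcap_jT_j$ for every such test. It then lies in only finitely many $T_j$, since the sets $\bigcup_{i>j}T_i$ form a test of the same kind. We use the following theorem of Epstein and Levin.

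\begin{lmm}[{\cite[Theorem 1]{Lev16}}]\label{lmm:el}
Let $G$ be a finite nonempty set of strings, and let $w\ge2$ satisfy $w\ge-\log\sum_{x\in G}2^{-\K(x)}+\I(G;\ch)$. Then $\min_{x\in G}\K(x)\le w+O(\log w)$, with an absolute implied constant.
\end{lmm}

\begin{thr}\label{thr:dom}
Let $p$ and $\nu$ be computable probabilities over $\N$ with $\sum_k\nu(k)2^k<\infty$, and let $\iota(\tau)<\infty$. Then there is a Schnorr $\nu$-random sequence $\omega$ with
\[\lim_{i\to\infty}\big(\dd(\tau_i|p)-\omega_i\big)=\infty.\]
\end{thr}
\begin{proof}
We construct a labelling $\eta:\N\to\N$ of low complexity and set $\omega_i=\eta(\tau_i)$.

Call an effectively open set \emph{tame} if its $\nu^\infty$-measure is computable. Such a set is presented by a program that enumerates it and computes its measure. From this program one can approximate the set from inside, to any precision in measure, by a finite union of cylinders. In particular, the union of two tame sets is tame, uniformly in their programs.

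Let $\xi:\N\to\N$ be random, with independent values of law $\nu$. Since the $\tau_i$ are distinct, $(\xi(\tau_i))_i$ has law $\nu^\infty$. For a labelling $\zeta$ of a finite set, write $\nu(\zeta)=\prod_a\nu(\zeta(a))$. If $\nu(\zeta)>0$ and $U$ is tame, put
\[\Psi(U,\zeta)=\Pr\big[(\xi(\tau_i))_i\notin U\ \big|\ \xi\text{ extends }\zeta\big].\]
This number is computable from $U$ and $\zeta$ with oracle $\tau$. That is clear for a finite union of cylinders, and changing $U$ by a set of measure $\varepsilon$ changes $\Psi$ by at most $\varepsilon/\nu(\zeta)$.

Let $A_g=M_{4^g-1}$ and $\delta_g=8^{-g}$, and fix an integer $C\ge\sum_k\nu(k)2^k$. We build tame sets $U_0\subseteq U_1\subseteq\cdots$ and labellings $\eta_0\subseteq\eta_1\subseteq\cdots$, where $\eta_g$ has domain $[0,A_g)$, such that
\begin{equation}\label{eq:inv}
\nu(\eta_g)>0,\qquad\Psi(U_g,\eta_g)\ge\delta_g.
\end{equation}
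Both $U_0$ and $\eta_0$ are empty. Write $\sigma_g=(g,U_g,\eta_g)$, and suppose that $\sigma_g$ has been built.

If program number $g$ presents a Schnorr test $(T_j)$, compute $j$ with $2^{-j}\le\delta_g\nu(\eta_g)/4$ and let $U_{g+1}=U_g\cup T_j$. Otherwise let $U_{g+1}=U_g$. Thus $U_{g+1}$ is computed from $\sigma_g$ and one bit of advice, and $\Psi(U_{g+1},\eta_g)\ge3\delta_g/4$.

Put $\beta_g=16C2^{-4^g}/\delta_g$. Call a labelling $\zeta$ of $[A_g,A_{g+1})$ \emph{good} if
\[\nu(\zeta)>0,\qquad\Psi(U_{g+1},\eta_g\cup\zeta)>\delta_g/8,\qquad\sum_{A_g\le a<A_{g+1}}p(a)2^{\zeta(a)}<\beta_g.\]
Draw the values of $\zeta$ independently from $\nu$. The first condition holds almost surely. The second holds with probability at least $5\delta_g/8$, because $\Psi\le1$ and its mean is at least $3\delta_g/4$. The sum in the third has mean at most $C2^{1-4^g}$, so that condition fails with probability at most $\delta_g/8$. Hence the good labellings have total probability at least $\delta_g/2$.

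With oracle $\tau$, enumerate good labellings until a finite set $G$ of probability greater than $\delta_g/4$ is found. Then $\K(G|\tau)\lea\K(\sigma_g)$, so (\ref{eq:info}) gives $\I(G;\ch)\lea\K(\sigma_g)$. The coding theorem gives $\sum_{\zeta\in G}2^{-\K(\zeta)}\ge2^{-O(g+1)}$. By Lemma \ref{lmm:el}, some $\zeta_g\in G$ has
\[\K(\zeta_g)\le2\K(\sigma_g)+O(g+1).\]
Set $\eta_{g+1}=\eta_g\cup\zeta_g$. This preserves (\ref{eq:inv}). Moreover $\K(\sigma_{g+1})\le3\K(\sigma_g)+O(g+1)$, so $\K(\sigma_g)$ and $\K(\zeta_g)$ are $O(3^g)$.

Let $\eta=\bigcup_g\eta_g$. The function $p(a)2^{\eta(a)}/\beta_g$ is a semimeasure on $[A_g,A_{g+1})$, computable from $g$ and $\zeta_g$. So on this interval
\[\dd(a|p)\ge\eta(a)+4^g-O(3^g).\]
Since $\tau_i\to\infty$, the stated limit follows.

Suppose that $\omega\in U_g$ for some $g$. Then $U_g$ contains the cylinder of some prefix $\omega_1\dots\omega_m$. For $g'\ge g$ with $A_{g'}>\max_{i\le m}\tau_i$, we get $\Psi(U_{g'},\eta_{g'})=0$, contrary to (\ref{eq:inv}). So $\omega$ avoids one level of every Schnorr test.
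\end{proof}

Theorem \ref{thr:dom} also gives information on where anomalies occur. For example, they must come in runs.

\begin{cor}
Let $p$ be a computable probability over $\N$, let $\iota(\tau)<\infty$, and fix an integer $r\ge1$. For all large $n$, the list $\tau_1,\dots,\tau_{2^n}$ has $r$ consecutive terms of deficiency at least $n/r-4\log n$.
\end{cor}
\begin{proof}
Let $\nu(k)$ be proportional to $2^{-k}(k+1)^{-2}$. For large $n$ and $k=\lceil n/r-4\log n\rceil$, we have $\nu(k)^r\ge\varepsilon n^22^{-n}$ for a constant $\varepsilon>0$. Take $\lfloor2^n/r\rfloor$ disjoint windows of length $r$ in $[1,2^n]$. For large $n$, the event that no window is filled with the value $k$ has $\nu^\infty$-measure at most $2^{-n}$. These events form a Schnorr test, so the $\omega$ of Theorem \ref{thr:dom} lies in only finitely many of them.
\end{proof}

\begin{thr}\label{thr:nodom}
Let $\nu$ be a computable probability over $\N$, and let $\tau$ be the computable sequence $\tau_i=i$.
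\begin{enumerate}
\item[(a)] If $\sum_k\nu(k)2^k=\infty$, there is a computable probability $p$ such that $\sup_i(\omega_i-\dd(\tau_i|p))=\infty$ for every Schnorr $\nu$-random $\omega$.
\item[(b)] If $\nu$ has infinite support, there is a computable probability $p$ such that the same holds for every Martin-L\"of $\nu$-random $\omega$.
\end{enumerate}
\end{thr}
\begin{proof}
In both parts $p$ is a block probability.

(a) Compute $k_g$ with $\sum_{k\le k_g}\nu(k)2^k>2^{g+1}$, and let $|V_g|=4^{k_g}$. For $i\in V_g$, let $Y_i=2^{\omega_i}$ if $\omega_i\le k_g$ and $Y_i=0$ otherwise. Under $\nu^\infty$, the average of the $Y_i$ over $V_g$ has mean greater than $2^{g+1}$ and variance at most 1. So it is below $2^g$ with probability at most $4^{-g}$. These events form a Schnorr test. Hence a Schnorr $\nu$-random $\omega$ has $\sum_{i\in V_g}p(i)2^{\omega_i}\ge1$ for all large $g$. If the supremum were finite, this would contradict (\ref{eq:kraft}).

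(b) Choose $|V_g|$ computably so that $\nu([0,2g))^{|V_g|/2}<2^{-g}$. The sets $F_g=\{i\in V_g:\dd(i|p)>g\}$ are uniformly enumerable, and $|F_g|\le|V_g|/2$ by (\ref{eq:kraft}). So the sets
\[T_g=\{\omega:\text{every }i\in V_g\text{ with }\omega_i\ge2g\text{ lies in }F_g\}\]
form a Martin-L\"of test. If $\omega\notin T_g$, then $\omega_i-\dd(i|p)\ge g$ for some $i\in V_g$.
\end{proof}

Finally, let the observations be reals, that is, elements of $\IS$. For a computable probability measure $P$ on $\IS$, the deficiency is $\D(\alpha|P)=\sup_x(-\log P(x)-\K(x|P))$, where $x$ ranges over the prefixes of $\alpha$. Let $\lambda$ be the uniform measure.

\begin{thr}\label{thr:reals}
\begin{enumerate}
\item[(a)] Let $\gamma=(\gamma_1,\gamma_2,\dots)$ be a sequence of distinct reals with $\iota=\iota(\gamma)<\infty$, and let $P$ be computable. For some $c=\iota+O(\log(\iota+\K(P)))$, with an absolute implied constant,
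\[\#\{i\le N:\D(\gamma_i|P)\ge k-2u(N)-c\}\ge N2^{-k-\K(k)}\]
whenever the right side is at least $\K(k)$. Moreover, for all $n$,
\[\max_{i\le2^n}\D(\gamma_i|P)\ge n-\K(n)-\log\K(n)-2u(2^n)-c.\]
\item[(b)] Let the $\gamma_i$ be independent with law $\lambda$. Almost surely they are distinct, $\iota(\gamma)<\infty$, and for some $C$ and infinitely many $n$,
\[\max_{i\le2^n}\D(\gamma_i|\lambda)\le n-\K(n)-\log\log n+C.\]
\end{enumerate}
\end{thr}
\begin{proof}
(a) Let $S(L)$ be the least $R\ge L$ such that $\gamma_1,\dots,\gamma_L$ have distinct $R$-bit prefixes. Let $x_R$ list the $R$-bit prefixes of $\gamma_1,\dots,\gamma_R$, keeping only first occurrences. Take $L\ge N$ with $\K(L)=u(N)$, and let $R$ and $t$ be given by Lemma \ref{lmm:time}. The first $N$ entries of $x_R$ are prefixes of $\gamma_1,\dots,\gamma_N$.

Let $p$ be the law of the first $R$ bits under $P$, and let $z=(p,0,0,t)$. Then
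\[\K(z|P)\lea\K(t,R)\le u(N)+\iota+O(\log(\iota+u(N))).\]
By Lemma \ref{lmm:mark} with $M=g=0$, at least $N2^{-k-\K(k)}$ indices $i\le N$ satisfy
\[\D(\gamma_i|P)\ge k-\K(z|P)-3\log\K(z)-O(1)\ge k-2u(N)-c.\]
Since $\D\ge-O(1)$, the bound on the maximum follows as in Theorem \ref{thr:main}(b).

(b) The numbers $\pi_k=\lambda\{\alpha:\D(\alpha|\lambda)\ge k\}$ are uniformly lower semicomputable, and
\[\sum_k2^k\pi_k\le2\,\E\,2^{\D(\alpha|\lambda)}\le2\sum_x2^{-\K(x|\lambda)}\le2.\]
So $\pi_k=O(2^{-k-\K(k)})$, and Lemma \ref{lmm:ind}(b) applies. The other two properties hold because $\lambda$ is non-atomic and the law of $\gamma$ is computable.
\end{proof}

\section{Discussion}
Under \textbf{IP}, a physical sequence of distinct natural numbers produces anomalies at essentially the rate forced on independent samples, or faster. This is true of their size, their frequency and their runs.

For reals, the frequency bound needs some loss that is unbounded in $N$. Draw $\alpha$ from $\lambda$, and let $\gamma_i$ be $\alpha$ with bit $i$ flipped. Almost surely $\iota(\gamma)$ and $\D(\alpha|\lambda)$ are finite. Approximating $F_k=\{\beta:\D(\beta|\lambda)\ge k\}$ by clopen sets shows that $\Pr[\alpha\notin F_k,\ \gamma_i\in F_k]\to0$ as $i\to\infty$. By Fatou's lemma, almost surely the visits of $\gamma$ to $F_k$ have lower frequency zero for every $k>\D(\alpha|\lambda)$.

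We do not know whether the term $2u(2^n)$ can be removed from the bound on the maximum for reals, or whether Theorem \ref{thr:dom} holds with computable randomness. We have not tried to optimize the logarithmic term in $c$.

\end{document}
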